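# Hidden Convexity of EVaR Projections in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal best arm identification under the Entropic Value-at-Risk (EVaR) relies on a Kullback–Leibler (KL) projection onto a nonconvex set of distributions. We ask how much of this nonconvexity is real. For every law on $[0,1]$ and every nontrivial threshold, we show that the projection has exactly one local minimizer. The associated lower confidence bound of radius $r$ changes nature at $\rho=-\log(1-\alpha)$. It is a coherent risk measure for $r<\rho$, equals the mean for $r=\rho$, and is concave in the loss for $r>\rho$. Minimizing it over a polytope of portfolios therefore takes polynomial time when $r\le\rho$. This characterizes EVaR: the same problem is NP-hard for every law-invariant convex risk measure that does not dominate the EVaR with $\rho=r$. In particular, it is NP-hard for CVaR at every level and every radius.

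## 1 Introduction

A risk-averse learner ranks actions by a functional that weighs large losses more than the mean does. The Conditional Value-at-Risk (CVaR) is the usual choice. The Entropic Value-at-Risk of Ahmadi-Javid (2012) is a more conservative one, and it leads to convenient portfolio problems when the distribution is known (Ahmadi-Javid and Fallah-Tafti, 2019).

When the distribution has to be learned, optimal bandit algorithms measure evidence by KL projections (Burnetas and Katehakis, 1996; Honda and Takemura, 2010; Garivier and Kaufmann, 2016). Agrawal, Koolen and Juneja (2021) developed this approach for best arm identification (BAI) under CVaR, and Ahmadipour and Garivier (2025) did so under EVaR. In both works, one of the two projections is nonconvex and is reduced to a search over a scalar. For CVaR, Agrawal et al. report that their search is not even quasiconvex, and they use bisection as a heuristic. For EVaR, no guarantee on the search is given.

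The same difficulty arises whenever one optimizes optimistically over a confidence region. Empirical likelihood bounds on an optimal value are min–min problems (Lam and Zhou, 2017; Duchi, Glynn and Namkoong, 2021). The optimistic step of linear bandits can be NP-hard (Dani, Hayes and Kakade, 2008). Jiang and Xie (2024) show that minimizing a best-case expectation is NP-hard in general, and they isolate tractable cases with special piecewise affine structure. We show that EVaR is an exception to this pattern, and that it is the least conservative exception.

**Setting.** Losses take values in $[0,1]$. Fix $\alpha\in(0,1)$ and $\rho:=-\log(1-\alpha)$. With $\Lambda_\kappa(z):=\log\mathbb E_\kappa[e^{zX}]$, we write

$$
e_\rho(\kappa):=\mathrm{EVaR}_\alpha(\kappa)=\inf_{z>0}\frac{\Lambda_\kappa(z)+\rho}{z}=\sup_{Q:\ \mathrm{KL}(Q\Vert\kappa)\le\rho}\mathbb E_Q[X]. \tag{1}
$$

Let $B(P,a):=\{\kappa:\mathrm{KL}(P\Vert\kappa)\le a\}$. We study the lower projection of Ahmadipour and Garivier, together with its inverse:

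$$
\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu):=\min_{\kappa\in\mathcal P([0,1]):\ e_\rho(\kappa)\le\nu}\mathrm{KL}(\eta\Vert\kappa),
\qquad
\ell_r(\eta):=\inf_{\kappa\in B(\eta,r)}e_\rho(\kappa). \tag{2}
$$

If $\eta$ is the empirical law of $N$ samples and $\beta$ is a threshold, then $\ell_{\beta/N}(\eta)$ is the corresponding lower confidence bound. Both problems are nonconvex because $e_\rho$ is concave in $\kappa$.

Can this nonconvexity mislead an algorithm? Our answer has three parts.

1. For a single arm it cannot. The projection has one local minimizer, and the scalar search is strictly unimodal (Theorem 5).
2. As a function of the loss, $\ell_r$ is convex for $r\le\rho$ and concave for $r\ge\rho$ (Theorem 7).
3. Unless P = NP, $e_r$ is the smallest law-invariant convex risk measure for which optimistic portfolio selection at radius $r$ is tractable (Theorem 9).

**Organization of the paper:** Section 2 collects the tools. Section 3 describes the projection and its dual representations. Section 4 draws the algorithmic consequences. The longer proofs are in the appendices.

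### Why should optimism and risk aversion cancel?

Substituting (1) into (2) gives a game. An optimist picks $\kappa$ with $\mathrm{KL}(\eta\Vert\kappa)\le r$, and a pessimist answers with $Q$ such that $\mathrm{KL}(Q\Vert\kappa)\le\rho$. For small radii, a formal expansion suggests

$$
\ell_r(\eta)\approx\mathbb E_\eta[X]+\big(\sqrt{2\rho}-\sqrt{2r}\big)\sqrt{\mathrm{Var}_\eta(X)},
$$

whose curvature in $X$ changes sign at $r=\rho$.

This is only a heuristic, but the transition turns out to be exact for all laws and all radii. The reason is that $\kappa$ is the second argument of both divergences, so the two constraints place $\kappa$ in balls of the same kind. At the optimum these balls are tangent, and one lies inside the other.

## 2 Assumptions and Preliminaries

We write $\mathrm{kl}$ for the binary relative entropy. A *local minimizer* always has finite value and is local for total variation. This includes local minimizers for the weak topology. We first observe that our uniqueness result has no analogue for CVaR.

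**Proposition 1.** Let $\eta=\frac12(\delta_{1/2}+\delta_1)$ and $\alpha\in(0,1)$. For suitable $\nu$, the problem of minimizing $\mathrm{KL}(\eta\Vert\kappa)$ subject to $\mathrm{CVaR}_\alpha(\kappa)\le\nu$ has a local minimum arbitrarily far above the global one.

*Proof.* Put $a=1-\alpha$ and take $0<k<\min(a,1/2)$. Let $\kappa_k=(1-k)\delta_{1/2}+k\delta_1$ and $\nu=\mathrm{CVaR}_\alpha(\kappa_k)=\frac12+\frac k{2a}$. Every $\kappa$ near $\kappa_k$ has $\alpha$-quantile $1/2$, so $\mathrm{CVaR}_\alpha(\kappa)\ge\frac12+\frac{\kappa\{1\}}{2a}$. Feasibility then forces $\kappa\{1\}\le k$, whence $\mathrm{KL}(\eta\Vert\kappa)\ge\mathrm{kl}(\frac12,k)=\mathrm{KL}(\eta\Vert\kappa_k)$. On the other hand, $\frac a2\eta+(1-\frac a2)\delta_0$ has CVaR $3/8$ and cost $\log(2/a)$. Let $k\to0$. ∎

**Scenario spaces.** To compare several losses, we work on a measurable space $\Omega$ with a distinguished measurable point $o$. A *loss* is a measurable map $X:\Omega\to[0,1]$ with $X(o)=0$, and balls are taken in $\mathcal P(\Omega)$. The bandit setting is $\Omega=[0,1]$, $X(x)=x$, $o=0$. Any probability space fits this framework after adding a null point.

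The *$z$-tilt* of $\kappa$ is the probability measure proportional to $e^{zX}\kappa$. We use three standard facts.

- **(F1)** $\Lambda_\kappa(z)\ge z\mathbb E_Q[X]-\mathrm{KL}(Q\Vert\kappa)$, with equality exactly when $Q$ is the $z$-tilt of $\kappa$ (Donsker–Varadhan).
- **(F2)** Let $M=\operatorname{ess\,sup}_\kappa X$. If $\kappa(X=M)<e^{-\rho}$, then $e_\rho(\kappa)<M$, because $\Lambda_\kappa(z)-zM\to\log\kappa(X=M)$. If $e_\rho(\kappa)<M$, the infimum in (1) is attained. At any minimizing $z$, the first-order condition shows that the $z$-tilt $Q$ satisfies $\mathrm{KL}(Q\Vert\kappa)=\rho$ and $\mathbb E_Q[X]=e_\rho(\kappa)$.
- **(F3)** If $\eta(E)>0$, then $\inf_{\kappa\in B(\eta,r)}\kappa(E)>0$, by data processing.

We also use the compensation identity of Topsøe (1967). For $P'=\theta P+(1-\theta)P_0$ with $0<\theta<1$, and for every $\kappa$,

$$
\theta\,\mathrm{KL}(P\Vert\kappa)+(1-\theta)\mathrm{KL}(P_0\Vert\kappa)=I+\mathrm{KL}(P'\Vert\kappa), \tag{3}
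$$

where $I=\theta\,\mathrm{KL}(P\Vert P')+(1-\theta)\mathrm{KL}(P_0\Vert P')\le\log2$. The following consequence belongs to the elementary geometry of Bregman balls (see Boissonnat, Nielsen and Nock, 2010).

**Lemma 2 (Tangent balls).** Let $a=\mathrm{KL}(P\Vert P_0)<\infty$, let $P'=\theta P+(1-\theta)P_0$ with $0<\theta<1$, and let $a'=\mathrm{KL}(P'\Vert P_0)$. Then $a'\le\theta a$ and $B(P',a')\subseteq B(P,a)$.

*Proof.* Taking $\kappa=P_0$ in (3) gives $\theta a=I+a'$. For $\kappa\in B(P',a')$, identity (3) then gives $\theta\,\mathrm{KL}(P\Vert\kappa)\le I+a'=\theta a$. ∎

Throughout, $r>0$. Define the lower envelope

$$
\underline\Lambda_r(z):=\inf_{\kappa\in B(\eta,r)}\Lambda_\kappa(z),\qquad\text{so that}\qquad \ell_r=\inf_{z>0}\frac{\underline\Lambda_r(z)+\rho}{z}. \tag{4}
$$

It is nonnegative and $1$-Lipschitz. By (F3), $\underline\Lambda_r(z)/z\to\operatorname{ess\,sup}_\eta X$ as $z\to\infty$.

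For fixed $z$, the envelope is a confidence bound on a mean, and its dual is known (Honda and Takemura, 2010; Van Parys, Mohajerin Esfahani and Kuhn, 2021). Appendix A proves the form we need.

**Lemma 3.** Assume $\eta(X>0)>0$. For $z>0$ and $b\le1$, set $A(z,b):=\exp\big(\mathbb E_\eta[\log(e^{zX}-b)]-r\big)$. Then

$$
\exp\underline\Lambda_r(z)=\max_{b\le1}\{b+A(z,b)\}. \tag{5}
$$

There is a maximizer $b$ with $A=A(z,b)>0$, and a measure $\kappa_z$ attaining $\underline\Lambda_r(z)$, such that

$$
\mathrm{KL}(\eta\Vert\kappa_z)=r,\qquad \frac{d\eta}{d\kappa_z}=\frac{e^{zX}-b}{A},\qquad A\,\mathbb E_\eta\Big[\frac1{e^{zX}-b}\Big]\le1. \tag{6}
$$

In the bandit setting, $\kappa_z$ is the only measure in $B(\eta,r)$ attaining $\underline\Lambda_r(z)$.

In particular, $\ell_r$ depends only on the law of $X$ under $\eta$, and not on $\Omega$. When $\eta$ is fixed and the loss varies, we write $\ell_r(X)$.

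## 3 The Projection and the Lower Confidence Bound

An infimum of convex functions is usually not convex. The envelope (4) nevertheless is.

**Theorem 4.** If $\eta(X>0)>0$, then $\underline\Lambda_r$ is strictly convex on $(0,\infty)$ for every $r>0$.

The proof is in Appendix A. We now apply it to the scalar search of Ahmadipour and Garivier, which reads $\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu)=\inf_{z>\rho/\nu}H(z)$ with

$$
H(z):=\min\{\mathrm{KL}(\eta\Vert\kappa):\ \Lambda_\kappa(z)\le z\nu-\rho\}.
$$

**Theorem 5.** Let $\eta\in\mathcal P([0,1])$ and $0<\nu<e_\rho(\eta)$.

1. The problem defining $\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu)$ has exactly one local minimizer, and this minimizer is global.
2. There is $z^*>\rho/\nu$ such that $H$ is strictly decreasing on $(\rho/\nu,z^*]$ and strictly increasing on $[z^*,\infty)$.

The proof is in Appendix B.1.

### 3.1 Dual representations

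A *selection rule* is a measurable map $\pi:\Omega\to[0,1]$, read as the probability of keeping a scenario drawn from $\eta$. Define

$$
J(\pi):=\rho\,\mathbb E_\eta[\pi]-\mathbb E_\eta\big[\mathrm{kl}(\pi,\mathbb E_\eta[\pi])\big].
$$

The last term is the mutual information between the scenario and the decision to keep it, so $J$ is concave. Objectives of this form are familiar in rational inattention (Matějka and McKay, 2015).

**The projection.** At or above the mean, the projection is the value of a concave maximization with one linear constraint.

**Theorem 6.** Let $\eta\in\mathcal P([0,1])$ and $0<\nu<e_\rho(\eta)$. Then $\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu)-\rho$ has the same sign as $\mathbb E_\eta[X]-\nu$, and the two vanish together. If $\nu\ge\mathbb E_\eta[X]$, then

$$
\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu)=\max\big\{J(\pi):\ \mathbb E_\eta[(X-\nu)\pi]\ge0\big\}.
$$

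**The confidence bound.** The game of Section 1 reduces to a single linear optimization over a set that does not depend on the loss.

**Theorem 7.** For every $\eta\in\mathcal P(\Omega)$ and every loss $X$,

$$
\ell_r(X)=
\begin{cases}
\max\{\mathbb E_Q[X]:\ B(\eta,r)\subseteq B(Q,\rho)\}, & r\le\rho,\\[2pt]
\mathbb E_\eta[X], & r=\rho,\\[2pt]
\min\{\mathbb E_Q[X]:\ B(Q,\rho)\subseteq B(\eta,r)\}, & r\ge\rho.
\end{cases}
$$

Hence $\ell_r$ is convex in $X$ for $r\le\rho$ and concave in $X$ for $r\ge\rho$. For $r\le\rho$, it coincides with the coherent risk measure

$$
\ell_r(X)=\max\Big\{\frac{\mathbb E_\eta[\pi X]}{\mathbb E_\eta[\pi]}:\ J(\pi)\ge r\Big\}. \tag{7}
$$

Both theorems are proved in Appendix B.2. In a bandit we have $r=\beta/N$, so the convex regime is $N\ge\beta/\rho$. In that regime, a single stress distribution $Q$ certifies the bound for all models in the confidence region.

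**Remark.** For $0<c<1$, Theorem 6 gives $\mathrm{KL}^{\mathrm L}_{\inf}(\delta_c,x)>\rho$ whenever $0<x<c$, while $\mathrm{KL}^{\mathrm L}_{\inf}(\delta_c,c)=0$. The joint continuity stated by Ahmadipour and Garivier therefore fails at such points. We do not use it.

## 4 Algorithms

**Evaluating the bound.** By Theorem 5, golden-section search on an interval containing $z^*$ converges to the global minimizer of $H$. The confidence bound is simpler still:

$$
\ell_r(\eta)=\inf_{0<\lambda\le1/\rho}\ \lambda\big(\underline\Lambda_r(1/\lambda)+\rho\big).
$$

The objective takes values in $[0,2]$, and it is the perspective of a convex function by Theorem 4. Accuracy $\varepsilon$ thus requires $O(\log(1/\varepsilon))$ evaluations of the scalar concave program (5).

**Stopping rule.** Let arms $i$ and $a$ have empirical laws $\hat\mu_i,\hat\mu_a$ and counts $N_i,N_a\ge1$. The rule of Ahmadipour and Garivier compares a threshold $\beta>0$ with

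$$
Z_{i,a}:=\inf\big\{N_i\mathrm{KL}(\hat\mu_i\Vert\kappa)+N_a\mathrm{KL}(\hat\mu_a\Vert\kappa'):\ e_\rho(\kappa)\ge e_\rho(\kappa')\big\}.
$$

We do not claim that this two-arm problem is unimodal. However, the comparison can be carried out with convex programs only, at the price of one unit of threshold. Let

$$
u_r(\eta):=\max_{\kappa\in B(\eta,r)}e_\rho(\kappa),
$$

which is the maximum of a concave, upper semicontinuous function over a compact convex set.

**Proposition 8.** Consider the test

$$
u_{(\beta+1-k)/N_i}(\hat\mu_i)<\ell_{k/N_a}(\hat\mu_a)\qquad\text{for all }k=1,\dots,\lceil\beta\rceil .
$$

It passes whenever $Z_{i,a}>\beta+1$, and it fails whenever $Z_{i,a}<\beta$.

*Proof.* Suppose the test fails at $k$. Both bounds are attained (for $\ell$, see Appendix B.2). The measures attaining them are feasible for $Z_{i,a}$ and cost at most $\beta+1$.

Suppose next that a feasible pair $(\kappa,\kappa')$ costs less than $\beta$. Choose $k\in\{1,\dots,\lceil\beta\rceil\}$ with $k-1\le N_a\mathrm{KL}(\hat\mu_a\Vert\kappa')\le k$. Then $N_i\mathrm{KL}(\hat\mu_i\Vert\kappa)<\beta+1-k$. For this $k$, the upper bound is at least $e_\rho(\kappa)$ and the lower bound is at most $e_\rho(\kappa')$, so the test fails. ∎

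For thresholds $\beta(n,\delta)=\log(1/\delta)+c(n)$, the resulting stopping time lies between the exact stopping times at confidence levels $\delta$ and $\delta/3$.

**Optimistic portfolios.** A *risk measure* is here a law-invariant, monotone and convex map $R$ on the bounded random variables of a standard atomless space, with $R(0)=0$ and $R(X+c)=R(X)+c$. Put

$$
\ell^R_r(\eta):=\inf\{R(\kappa):\ \kappa\in\mathcal P([0,1]),\ \mathrm{KL}(\eta\Vert\kappa)\le r\}.
$$

An instance of $\mathrm{OPT}(R,r)$ consists of observed loss vectors $\xi_1,\dots,\xi_n\in\mathbb Q^d$ and a nonempty polytope $W$, given by rational inequalities, on which every $\langle w,\xi_i\rangle$ lies in $[0,1]$. The task is to compute

$$
\inf_{w\in W}\ell^R_r(\eta_w),\qquad \eta_w:=\frac1n\sum_{i=1}^n\delta_{\langle w,\xi_i\rangle}.
$$

This is the optimistic step when the arms form a polytope. Its value is also a lower confidence bound on the best achievable risk. No union bound over $W$ is needed, since it suffices to cover the law of an optimal portfolio.

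**Theorem 9.**

1. For $r\le\rho$, $\mathrm{OPT}(e_\rho,r)$ is a convex problem. It can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, even when $r$ and $\rho$ are rationals given in the input.
2. Fix $r>0$ and a risk measure $R$ such that $R(\kappa)<e_r(\kappa)$ for some $\kappa\in\mathcal P([0,1])$. Then $\ell_r^R$ is not convex in the loss. Moreover, there is $\gamma>0$ such that approximating $\mathrm{OPT}(R,r)$ within additive error $\gamma$ is NP-hard.

The proof is in Appendix C. To see which measures the second part covers, let $B_q$ be a Bernoulli variable of mean $q$.

- If $r>\rho$, then $e_\rho(B_{e^{-r}})<1=e_r(B_{e^{-r}})$. For EVaR, the problem thus passes from polynomial to NP-hard exactly at $r=\rho$.
- For small $q$, we have $e_r(B_q)\ge r/\log(1/q)$, because $\mathrm{kl}(s,q)\le s\log(1/q)$ when $s\ge q$. The mean, every CVaR and every entropic risk measure $z^{-1}\Lambda_\kappa(z)$ satisfy $R(B_q)=O(q)$. For each of them, the problem is NP-hard at every fixed $r>0$.

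## 5 Conclusion

The lower EVaR projection has no spurious local minimum. Its confidence bound is convex in the loss as long as the confidence radius does not exceed the risk radius, and no smaller risk measure has this property. This gives a reason specific to learning for using EVaR: it is the least amount of risk aversion that makes KL optimism convex.

Two questions remain. We have not determined which risk measures above $e_r$ have convex confidence bounds. We also have no convex formulation of the oracle proportions, which involve the two-arm problem.

## Appendix A. Proofs related to the Convexity of the Envelope

We prove Lemma 3, describe the geometry of its optimizer, and then prove Theorem 4.

### A.1 Proof of Lemma 3

Write $g=e^{zX}-b\ge0$ and $A=A(z,b)$, and let $\kappa\in B(\eta,r)$. If $A>0$, then $\log g$ is $\eta$-integrable and

$$
0\le\mathrm{KL}\Big(\eta\,\Big\Vert\,\frac{g\kappa}{\mathbb E_\kappa[g]}\Big)=\mathrm{KL}(\eta\Vert\kappa)-\mathbb E_\eta[\log g]+\log\mathbb E_\kappa[g]\le\log\frac{\mathbb E_\kappa[g]}{A}.
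$$

Thus $\mathbb E_\kappa[g]\ge A$, with equality only if $g\kappa=A\eta$. The inequality is trivial when $A=0$. This proves "$\ge$" in (5).

For the converse, let $\sigma(b)=A(z,b)\,\mathbb E_\eta[1/g]$. This function is continuous on $(-\infty,1)$ and tends to $e^{-r}<1$ as $b\to-\infty$. Whenever $A>0$ and $\sigma(b)\le1$, the probability measure

$$
\kappa^{(b)}:=\frac Ag\,\eta+(1-\sigma(b))\,\delta_o
$$

belongs to $B(\eta,r)$. If $\sigma(b)=1$ for some $b<1$, then $g\kappa^{(b)}=A\eta$.

Otherwise, $\sigma<1$ on $(-\infty,1)$. Choose $t>0$ with $\eta(X>t)>0$. Since $\kappa^{(b)}(X>t)\le A(z,b)/(e^{zt}-1)$, fact (F3) bounds $A(z,b)$ away from zero. Monotone convergence as $b\uparrow1$ gives $A(z,1)>0$ and $\sigma(1)\le1$. For $b=1$ we have $g(o)=0$, so again $g\kappa^{(b)}=A\eta$.

In either case, take $\kappa_z=\kappa^{(b)}$. The identity $g\kappa_z=A\eta$ and the bound $\sigma(b)\le1$ yield (6) and $\mathbb E_{\kappa_z}[e^{zX}]=b+A$.

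Any other minimizer also satisfies $g\kappa=A\eta$, which determines it on $\{g>0\}$. In the bandit setting $\{g=0\}\subseteq\{0\}$, so the minimizer is unique. ∎

### A.2 Geometry of the optimizer

Let $Q_z$ be the $z$-tilt of $\kappa_z$, and let $K_z=\mathrm{KL}(Q_z\Vert\kappa_z)$. By (6),

$$
\eta=\theta Q_z+(1-\theta)\kappa_z,\qquad \theta:=\frac{A+b}{A}>0. \tag{8}
$$

**Lemma 10.** The loss $X$ is not $\kappa_z$-a.s. constant. The numbers $\theta-1$, $r-K_z$ and $\mathbb E_\eta[X]-\mathbb E_{Q_z}[X]$ have the same sign. If $\theta\le1$, then $B(\eta,r)\subseteq B(Q_z,K_z)$. If $\theta\ge1$, the reverse inclusion holds.

*Proof.* If $X$ were $\kappa_z$-a.s. constant, (6) would give $\eta=\kappa_z$ and $r=0$. Hence $\mathbb E_{Q_z}[X]>\mathbb E_{\kappa_z}[X]$. By (8),

$$
\mathbb E_\eta[X]-\mathbb E_{Q_z}[X]=(\theta-1)\big(\mathbb E_{Q_z}[X]-\mathbb E_{\kappa_z}[X]\big).
$$

If $\theta=1$, then $Q_z=\eta$ and $K_z=r$. If $\theta<1$, Lemma 2 applied to (8) gives $r\le\theta K_z$ and the first inclusion. If $\theta>1$, apply Lemma 2 to $Q_z=\theta^{-1}\eta+(1-\theta^{-1})\kappa_z$. It gives $K_z\le r/\theta$ and the second inclusion. ∎

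### A.3 Proof of Theorem 4

Fix $z>0$, and let $b$ and $A$ be as in Lemma 3. We construct a smooth function $F\le\underline\Lambda_r$ on $(0,\infty)$ with $F(z)=\underline\Lambda_r(z)$ and $F''(z)\ge0$.

**Case 1: $b\le0$.** Here $\theta\le1$, so every $\kappa\in B(\eta,r)$ satisfies $\mathrm{KL}(Q_z\Vert\kappa)\le K_z$. By (F1), the affine function $F(s)=s\,\mathbb E_{Q_z}[X]-K_z$ has the required properties.

**Case 2: $0<b\le1$.** We let the dual variable in (5) follow the curve $s\mapsto b^{s/z}$. Put

$$
Y=X-\frac{\log b}{z},\qquad S(s)=\mathbb E_\eta[\log(e^{sY}-1)].
$$

Since $A>0$, the bounded variable $Y$ is positive $\eta$-a.s. and $\log Y$ is integrable. The decomposition $\log(e^{sY}-1)=\log Y+\log s+\log\frac{e^{sY}-1}{sY}$ shows that $S$ is smooth. By (5),

$$
F(s):=\log\big(b^{s/z}+A(s,b^{s/z})\big)=\frac sz\log b+\log\big(1+e^{S(s)-r}\big)
$$

lies below $\underline\Lambda_r$ and touches it at $z$. With $a=e^{S(z)-r}$,

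$$
F''(z)=\frac a{1+a}\Big(S''(z)+\frac{S'(z)^2}{1+a}\Big).
$$

Set $T=zY$ and $V=(1-e^{-T})^{-1}>1$. With expectations taken under $\eta$,

$$
zS'(z)=\mathbb E[TV],\qquad z^2S''(z)=\mathbb E[T^2V]-\mathbb E[T^2V^2].
$$

The last condition in (6) reads $a(\mathbb E[V]-1)\le1$. So $\mathbb E[V]$ is finite and $\frac1{1+a}\ge1-\frac1{\mathbb E[V]}$. Therefore

$$
\begin{aligned}
z^2\Big(S''(z)+\frac{S'(z)^2}{1+a}\Big)
&\ge \mathbb E[T^2V]-\frac{\mathbb E[TV]^2}{\mathbb E[V]}-\mathrm{Var}(TV)\\
&=\min_{c\in\mathbb R}\mathbb E[V(T-c)^2]-\mathrm{Var}(\varphi(T))\\
&\ge\mathrm{Var}(T)-\mathrm{Var}(\varphi(T)),
\end{aligned}
$$

where $\varphi(t)=t/(1-e^{-t})$.

The function $\varphi$ is increasing, and $\varphi(t)-t=t/(e^t-1)$ is decreasing. Hence $\varphi$ is $1$-Lipschitz, and the last line is nonnegative. If $T$ is not a.s. constant, the second inequality is strict because $V>1$. If $T$ is a.s. constant, then $a(\mathbb E[V]-1)=e^{-r}<1$ and the first inequality is strict. In both situations $F''(z)>0$.

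**Convexity.** Suppose $\underline\Lambda_r$ exceeds its chord $L$ somewhere on $[z_1,z_2]$. For small $\varepsilon>0$, the continuous function

$$
\underline\Lambda_r(s)-L(s)+\varepsilon(s-z_1)(s-z_2)
$$

attains its maximum over $[z_1,z_2]$ at an interior point $z$. This point remains a maximum when $\underline\Lambda_r$ is replaced by the function $F$ constructed at $z$. Thus $F''(z)\le-2\varepsilon$, a contradiction.

**Strictness.** Suppose $\underline\Lambda_r$ is affine near some $z$. Case 2 cannot occur at $z$, since it gives $F''(z)>0$. So $\underline\Lambda_r(s)=s\,\mathbb E_{Q_z}[X]-K_z$ near $z$, as in Case 1. For such $s$,

$$
\Lambda_{\kappa_s}(s)=s\,\mathbb E_{Q_z}[X]-K_z\le s\,\mathbb E_{Q_z}[X]-\mathrm{KL}(Q_z\Vert\kappa_s)\le\Lambda_{\kappa_s}(s).
$$

By the equality case of (F1), $\kappa_s\propto e^{-sX}Q_z$. Hence

$$
K_z=\mathrm{KL}(Q_z\Vert\kappa_s)=s\,\mathbb E_{Q_z}[X]+\log\mathbb E_{Q_z}[e^{-sX}]
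$$

for all $s$ near $z$. The right side is strictly convex in $s$, because $X$ is not $Q_z$-a.s. constant by Lemma 10. This is a contradiction. ∎

## Appendix B. Proofs related to Section 3

### B.1 Proof of Theorem 5

Let $M=\operatorname{ess\,sup}_\eta X$, so that $M\ge e_\rho(\eta)>\nu$. A feasible $\kappa$ of finite cost satisfies $\eta\ll\kappa$, and hence $e_\rho(\kappa)\le\nu<\operatorname{ess\,sup}_\kappa X$. By (F2), it has a minimizer $z$ in (1), which we call a *slope* of $\kappa$. A slope satisfies $0<\Lambda_\kappa(z)\le z\nu-\rho$, so $z>\rho/\nu$.

For $z>\rho/\nu$, the minimum $H(z)$ is finite, as one sees by mixing $\eta$ with $\delta_0$. It is attained by weak compactness and lower semicontinuity of KL. It is positive because $\eta$ is infeasible. Moreover,

$$
\underline\Lambda_r(z)<z\nu-\rho\quad\Longrightarrow\quad H(z)<r. \tag{9}
$$

Indeed, mixing $\kappa_z$ with a little of $\eta$ lowers its cost and preserves the strict inequality.

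**Existence.** Take a minimizing sequence $\kappa_n$ in some ball $B(\eta,r_0)$, with slopes $z_n$. The slopes are bounded, because $\underline\Lambda_{r_0}(z_n)\le z_n\nu$ while $\underline\Lambda_{r_0}(z)/z\to M>\nu$. Along a subsequence, $z_n\to z\ge\rho/\nu$ and $\kappa_n\Rightarrow\kappa^*$. Then $\Lambda_{\kappa^*}(z)\le z\nu-\rho$, so $\kappa^*$ is feasible. It is optimal by lower semicontinuity.

**Uniqueness.** Let $\kappa$ be a local minimizer, with cost $r>0$ and slope $z$. The set $\{\kappa':\Lambda_{\kappa'}(z)\le z\nu-\rho\}$ is convex, contains $\kappa$, and consists of feasible measures. The cost is convex, so $\kappa$ minimizes it over this set, that is, $H(z)=r$. By (9),

$$
z\nu-\rho\le\underline\Lambda_r(z)\le\Lambda_\kappa(z)\le z\nu-\rho.
$$

Hence $\kappa=\kappa_z$ and $e_\rho(\kappa)=\nu$. By (F2),

$$
\Lambda_\kappa'(z)=\mathbb E_{Q_z}[X]=\nu,\qquad K_z=\rho. \tag{10}
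$$

Since $\underline\Lambda_r\le\Lambda_\kappa$ with equality at $z$, every subgradient of $\underline\Lambda_r$ at $z$ equals $\nu$. Theorem 4 then gives

$$
\underline\Lambda_r(s)>s\nu-\rho\qquad\text{for all }s\ne z.
$$

A feasible $\kappa'$ of cost at most $r$ must therefore have slope $z$ and attain $\underline\Lambda_r(z)$. By Lemma 3, $\kappa'=\kappa$. In particular $\kappa^*=\kappa$.

**Unimodality.** Let $\rho/\nu<z_1<z_2<z_3$ and $r=\max\{H(z_1),H(z_3)\}$. The inequality $\underline\Lambda_r(s)\le s\nu-\rho$ holds at $z_1$ and $z_3$, so it holds strictly at $z_2$. By (9), $H(z_2)<r$. Thus $H$ is strictly quasiconvex. It attains its minimum at the slope $z^*$ of $\kappa^*$, and the second claim follows. ∎

### B.2 Proof of the Dual Representations

Let $\pi$ be a selection rule with $\theta=\mathbb E_\eta[\pi]>0$, and let $Q=\pi\eta/\theta$. Apply (3) to the decomposition $\eta=\pi\eta+(1-\pi)\eta$, for which $I=\mathbb E_\eta[\mathrm{kl}(\pi,\theta)]$. For every $\kappa$ we obtain

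$$
J(\pi)+\theta\big(\mathrm{KL}(Q\Vert\kappa)-\rho\big)\le\mathrm{KL}(\eta\Vert\kappa), \tag{11}
$$

with equality if $\eta=\theta Q+(1-\theta)\kappa$. The case $\theta=1$ is immediate.

**Proof of Theorem 6.** Let $r=\mathrm{KL}^{\mathrm L}_{\inf}(\eta,\nu)$, and let $\kappa^*=\kappa_z$ be the minimizer. The statement on signs is Lemma 10 combined with (10).

Suppose $\mathbb E_\eta[(X-\nu)\pi]\ge0$. If $\mathbb E_\eta[\pi]=0$, then $J(\pi)=0\le r$. Otherwise $\mathbb E_Q[X]\ge\nu$, and (F1) gives $\mathrm{KL}(Q\Vert\kappa^*)\ge z\nu-\Lambda_{\kappa^*}(z)=\rho$. By (11), $J(\pi)\le r$.

If $\nu\ge\mathbb E_\eta[X]$, then $\theta\le1$ in (8), so $\pi=\theta\,dQ_z/d\eta$ is a selection rule. By (10) and the equality case of (11), it is feasible and $J(\pi)=r$. ∎

**Proof of Theorem 7.** We first construct $Q$ such that $\mathbb E_Q[X]=\ell_r(X)$ and the relevant inclusion holds, with $Q=\eta$ when $r=\rho$. For $r\le\rho$ we also construct $\pi$ with $Q\propto\pi\eta$ and $J(\pi)\ge r$. Let $M=\operatorname{ess\,sup}_\eta X$. Then $0\le\ell_r(X)\le e_\rho(\eta)\le M$.

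**Case 1: $\ell_r(X)<M$.** The objective in (4) is continuous, tends to $+\infty$ at $0$, and tends to $M$ at infinity. It therefore has a minimizer $z$. This $z$ also minimizes $(\Lambda_{\kappa_z}(s)+\rho)/s$, so $\kappa_z$ attains $\ell_r(X)$. By (F2), $K_z=\rho$ and $\mathbb E_{Q_z}[X]=\ell_r(X)$.

Lemma 10 shows that $Q=Q_z$ satisfies the required inclusion, and that $Q=\eta$ if $r=\rho$. If $r\le\rho$, then $\pi=\theta\,dQ/d\eta$ has $J(\pi)=r$ by (11).

**Case 2: $\ell_r(X)=M$.** Here $\eta$ itself attains $\ell_r(X)$. By (F2), $p:=\eta(X=M)\ge e^{-\rho}$. If $p=1$, take $Q=\eta$ and $\pi=1$.

If $p<1$, let $Q=\eta(\cdot\mid X=M)$ and $P_q=qQ+(1-q)\,\eta(\cdot\mid X<M)$. For $0<q<e^{-\rho}$, fact (F2) gives $e_\rho(P_q)<M$, so $\mathrm{kl}(p,q)=\mathrm{KL}(\eta\Vert P_q)>r$. Letting $q\uparrow e^{-\rho}$ gives $r':=\mathrm{kl}(p,e^{-\rho})\ge r$, and in particular $p>e^{-\rho}$. For $\kappa=P_{e^{-\rho}}$ we have

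$$
\mathrm{KL}(Q\Vert\kappa)=\rho,\qquad \eta=\theta Q+(1-\theta)\kappa,\qquad \theta=\frac{p-e^{-\rho}}{1-e^{-\rho}}\in(0,1).
$$

By Lemma 2, $r\le r'<\rho$ and $B(\eta,r)\subseteq B(\eta,r')\subseteq B(Q,\rho)$. By (11), $\pi=\theta\,dQ/d\eta$ has $J(\pi)=r'\ge r$.

**The matching inequalities.** The construction proves that $\ell_\rho(X)=\mathbb E_\eta[X]$, whatever the center $\eta$. It remains to bound the value of every other feasible $Q$ or $\pi$.

- If $B(\eta,r)\subseteq B(Q,\rho)$, then (1) gives $e_\rho(\kappa)\ge\mathbb E_Q[X]$ for all $\kappa\in B(\eta,r)$. Hence $\ell_r(X)\ge\mathbb E_Q[X]$.
- If $B(Q,\rho)\subseteq B(\eta,r)$, then $\ell_r(X)\le\inf_{\kappa\in B(Q,\rho)}e_\rho(\kappa)=\mathbb E_Q[X]$, by the case $r=\rho$ with center $Q$.
- If $J(\pi)\ge r$, then $\mathbb E_\eta[\pi]>0$, and (11) shows that $Q\propto\pi\eta$ satisfies $B(\eta,r)\subseteq B(Q,\rho)$. This proves (7).

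Finally, the right side of (7) is a supremum of expectations over a fixed family of probability measures, so it is coherent. ∎

## Appendix C. Proofs related to Section 4

### C.1 Proof of Theorem 9, first part

Convexity follows from Theorem 7. For $r=\rho$ the problem is a linear program, so assume $r<\rho$.

Let $\eta$ be uniform on the $n$ observations, and substitute $q=\pi/\mathbb E_\eta[\pi]$ and $s=1/\mathbb E_\eta[\pi]$ in (7). This gives

$$
\ell_r(\eta_w)=f(w):=\max_{(q,s)\in C}\ \frac1n\sum_iq_i\langle w,\xi_i\rangle .
$$

Here $C$ is defined by $0\le q_i\le s$, $\frac1n\sum_iq_i=1$ and

$$
\Phi(q,s):=\frac1n\sum_i\Big[q_i\log q_i+(s-q_i)\log\frac{s-q_i}{s-1}\Big]+rs-\rho\le0,
$$

where the sum is zero at $s=1$.

The function $\Phi$ is jointly convex, and $s\le\rho/r$ on $C$. Bounding each relative entropy by the $\chi^2$ divergence gives

$$
\Phi(q,s)\le\frac s{s-1}\max_i(q_i-1)^2+rs-\rho.
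$$

Thus $\Phi\le-(\rho-r)/4$ on a ball of radius $2^{-\mathrm{poly}}$ around $\big(\mathbf 1,\frac12(1+\rho/r)\big)$, within the hyperplane $\frac1n\sum_iq_i=1$. Because of this strict feasibility, approximate evaluation of $\Phi$ gives a weak membership oracle for $C$.

We use the following result (Grötschel, Lovász and Schrijver, 1988, Theorem 4.3.13). A convex function given by an approximate evaluation oracle can be minimized approximately, in oracle-polynomial time, over a convex body with known inner and outer balls and a weak membership oracle.

A first application, over $C$, evaluates $f$. The function $f$ is convex on $\mathbb R^d$ and has Lipschitz constant at most $\max_i\Vert\xi_i\Vert$. A second application minimizes it over $W$, within the affine hull of $W$. ∎

### C.2 Proof of Theorem 9, second part

A risk measure is $1$-Lipschitz for the uniform norm. It also satisfies

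$$
R(\mathbb E[X\mid\mathcal G])\le R(X) \tag{12}
$$

(Jouini, Schachermayer and Touzi, 2006; Föllmer and Schied, 2011, Section 4.5). Put $p=e^{-r}$ and $h(m)=R(mB_p)$.

We first find a law whose bound is strictly below that of every nearly constant law with the same mean. The reduction then uses this law as a gadget.

**Lemma 11.** There are rationals $x_1,\dots,x_k\in[0,1]$ whose empirical law $\eta_0$ has mean $m>0$ and satisfies $\ell_r^R(\eta_0)<h(m)$.

*Proof.* By convexity, $R_0(X):=\lim_{t\downarrow0}R(tX)/t$ exists and is at most $R(X)$. It is law-invariant, monotone, cash-additive and positively homogeneous, and it satisfies (12). Let $c=R_0(B_p)\le1$. We claim that there are $\eta,\kappa\in\mathcal P([0,1])$ with

$$
\mathrm{KL}(\eta\Vert\kappa)\le r,\qquad R_0(\kappa)<c\,\mathbb E_\eta[X]. \tag{13}
$$

If $c=1$, take $\kappa$ with $R(\kappa)<e_r(\kappa)$, and take $\eta$ nearly optimal in the supremum (1) defining $e_r(\kappa)$.

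Suppose $c<1$. For $0<t<p$ and $a=t/(1-p+t)$, the variable $a+(1-a)B_{p-t}$ has the law of a conditional expectation of $B_p$. Hence $a+(1-a)R_0(B_{p-t})\le c$, which rearranges to

$$
R_0(B_{p-t})\le c-t\,\frac{1-c}{1-p}.
$$

Fix $L>c(1-p)/(1-c)$. Let $\eta$ and $\kappa$ be the Bernoulli laws of means $1-\varepsilon$ and $p-L\varepsilon$. The second condition in (13) holds by the last display. The first holds for small $\varepsilon$, since

$$
\mathrm{kl}(1-\varepsilon,p-L\varepsilon)=r+\varepsilon\log\varepsilon+O(\varepsilon).
$$

This proves the claim.

Now scale both laws in (13) by a small positive factor. By the definition of $R_0$, the scaled laws satisfy $\mathrm{KL}(\eta\Vert\kappa)\le r$ and $R(\kappa)<h(\mathbb E_\eta[X])$. We discretize them in three steps.

1. Round both laws down to a fine rational grid. This increases neither the divergence nor $R(\kappa)$.
2. Replace $\eta$ by $(1-t)\eta+t\kappa$ with $t>0$ small. The divergence becomes smaller than $r$.
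3. Perturb the weights of $\eta$, within its support, to nearby rationals.

Each step moves the mean arbitrarily little, and $h$ is continuous. The resulting law $\eta_0$ therefore satisfies $\ell_r^R(\eta_0)<h(m)$. Finally $m>0$, because $\ell_r^R\ge0=h(0)$. ∎

**Lemma 12.** For every $m\in(0,1]$ and $\gamma>0$, there is $\varepsilon>0$ such that every $\eta\in\mathcal P([0,1])$ with mean $m$ and variance at most $\varepsilon$ satisfies $\ell_r^R(\eta)\ge h(m)-\gamma$.

*Proof.* Let $0<t<\min(m,p)$. Chebyshev's inequality gives $\eta(X\ge m-t)\ge1-\varepsilon/t^2$. Since $\mathrm{kl}(1,p-t)>r$, data processing shows that, for $\varepsilon$ small enough, every $\kappa\in B(\eta,r)$ has $\kappa(X\ge m-t)\ge p-t$.

The variable $mB_p$ has the law of a conditional expectation of $\frac{mp}{p-t}B_{p-t}$. Monotonicity, the Lipschitz property and (12) now give

$$
R(\kappa)\ge R\big((m-t)B_{p-t}\big)\ge h(m)-t-\frac{mt}{p-t}.
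$$

Choose $t$ small enough, and then $\varepsilon$. ∎

**Nonconvexity.** On the uniform space $\{1,\dots,k\}$, the cyclic shifts of $(x_1,\dots,x_k)$ all have law $\eta_0$, and their average is the constant $m$. By the two lemmas, $\ell_r^R(\delta_m)\ge h(m)>\ell_r^R(\eta_0)$.

**Hardness.** Let $4\gamma=h(m)-\ell_r^R(\eta_0)$, and take $\varepsilon\in(0,1)$ from Lemma 12. We reduce from Label Cover. The idea of optimizing over a polytope of prover strategies comes from hardness proofs for quadratic programming (Bellare and Rogaway, 1995).

An instance is a bipartite graph with a map $\phi_e:\Sigma\to\Sigma'$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\phi_e$ sends the label of $u$ to the label of $v$. For suitable finite alphabets depending only on $\varepsilon$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\varepsilon$ of the edges (Arora et al., 1998; Raz, 1998).

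Let $W$ consist of the families of probability vectors $w_u$ on $\Sigma$ and $w_v$ on $\Sigma'$ such that $w_v$ is the image of $w_u$ under $\phi_e$ for every edge $e=(u,v)$. Linear programming detects whether $W$ is empty, in which case the instance is not satisfiable. Otherwise, for each edge $e=(u,v)$ and each map $j:\Sigma\to\{1,\dots,k\}$, create one observation $\xi_{e,j}$ defined by

$$
\langle w,\xi_{e,j}\rangle=\sum_{a\in\Sigma}w_u(a)\,x_{j(a)}.
$$

This quantity lies in $[0,1]$ for $w\in W$. Since $k$ and $\Sigma$ are constants, the construction has polynomial size.

When $j$ is uniform, the variables $x_{j(a)}$ are independent with law $\eta_0$. Thus, for every $w\in W$, the law $\eta_w$ has mean $m$ and variance

$$
\mathrm{Var}_{\eta_0}(X)\ \mathbb E_{e=(u,v)}\Vert w_u\Vert_2^2 ,
$$

where $e$ is a uniform edge.

If the instance is satisfiable, the point masses at a satisfying labeling form some $w\in W$ with $\eta_w=\eta_0$. The optimal value is then at most $h(m)-4\gamma$.

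In the other case, fix $w\in W$ and draw all labels independently from $w$. An edge $e=(u,v)$ is satisfied with probability

$$
\sum_aw_u(a)\,w_v(\phi_e(a))\ge\Vert w_u\Vert_2^2.
$$

Hence $\mathbb E_e\Vert w_u\Vert_2^2\le\varepsilon$, and $\eta_w$ has variance at most $\varepsilon$. By Lemma 12, the optimal value is at least $h(m)-\gamma$.

An approximation within additive error $\gamma$ distinguishes the two cases. ∎
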